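# Universal Kelly Strategy: The Price of an Unknown Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional robust Kelly gambling, the return distribution may change from round to round within an uncertainty set. The robust Kelly strategy of Sun and Boyd has the best worst-case growth rate, but it needs the set as input, and a growth rate says little about a finite horizon. In this paper we ask how much a gambler gains, over $N$ rounds, from knowing the set.

On the positive side, we construct one strategy that uses no knowledge of the set, the horizon or the utility. For every regular set and every nondecreasing utility with values in $[0,1]$, it matches the worst-case expected utility of the best informed adaptive strategy, up to $O(N^{1/6}\log^3N)$ in log wealth and a polynomially small additive error. A set is regular if it is a compact convex set of positive probability vectors on finitely many outcomes, or if returns are bounded above and away from zero and a variance lower bound holds.

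On the negative side, the exponent $1/6$ is minimax optimal. In a market with four outcomes, every strategy loses order $N^{1/6}$ on some set in a horizon-dependent, uniformly regular family, even if the only goal is to reach a known target. In the same market the robust Kelly strategy, given the correct set, can lose order $N^{1/2}$.

## 1 Introduction

The case for Kelly betting [1] rests on Breiman's theorems [2]: when the distribution is known, one strategy is asymptotically best for several different goals. Sun and Boyd [3] sought the counterpart for a distribution that varies in a set $\Pi$, and proposed to maximize the worst-case expected log growth. Their discussion leaves two questions. What can be guaranteed in finite time? And how should $\Pi$ be chosen?

We study the two questions together. Our benchmark is a gambler who is told the set, the horizon and the utility, and who solves the resulting dynamic game exactly. We determine, up to logarithmic factors, how closely a gambler who is told none of these can follow her, uniformly over regular sets.

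**Gambling.** The return vector $r$ lies in a compact set $\mathcal R\subset\mathbb R^n_+$, with $r_n=1$ for cash. The bet $b$ lies in a compact convex subset $B$ of the probability simplex that contains the all-cash bet. A strategy $\Lambda$ chooses $b_t\in B$ as a Borel function of past returns. Its wealth after $N$ rounds is $S_N^\Lambda=\prod_{t\le N}r_t^Tb_t$. Splitting the initial wealth among countably many strategies gives another strategy, called their mixture.

**Distributional robust Kelly gambling.** Let $\Pi$ be a nonempty set of distributions on $\mathcal R$. Put
$$G_\Pi(b)=\inf_{\pi\in\Pi}\mathbf E_\pi\log(r^Tb),\qquad g_\Pi=\max_{b\in B}G_\Pi(b).$$
The robust Kelly strategy repeats a maximizing bet. Let $\mathcal P(\Pi)$ be the set of laws under which the conditional distribution of each return, given the past, lies in $\Pi$. Thus nature may react to the gambler's fortune. We write
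$$\mathcal E_\Pi=\inf_{P\in\mathcal P(\Pi)}\mathbf E_P,\qquad \underline P_\Pi=\inf_{P\in\mathcal P(\Pi)}P .$$
A *utility* is any nondecreasing function $u:[-\infty,\infty)\to[0,1]$ of log wealth. It need not be concave or continuous, and it may depend on $N$. Indicators give the probability of reaching a target, and hence quantiles of wealth.

**Regular uncertainty sets.** For $0<\delta\le1/2$, we call $\Pi$ *$\delta$-regular* in either of the following cases.

- **(F)** $\mathcal R$ is finite, $\Pi$ is compact and convex, and every $\pi\in\Pi$ gives every outcome probability at least $\delta$.
- **(G)** $\mathcal R\subset[\delta,1/\delta]^n$, and $\operatorname{Var}_\pi\log(r^Tb)\ge\delta$ whenever $\pi\in\Pi$ and $G_\Pi(b)\ge g_\Pi-\delta$.

Case (F) allows zero returns, as in horse races. It includes the polyhedral, ellipsoidal, divergence, Wasserstein and moment sets of [3] whenever they stay away from the boundary of the simplex. In case (G) the set may be infinite dimensional. Neither case asks for a smooth boundary or a unique worst-case distribution.

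**Related work on finite horizon betting.** Rujeerapaiboon, Kuhn and Wiesemann [4] give finite horizon growth guarantees for fixed-mix portfolios under known moment constraints. Long [5] studies wealth quantiles of repeated bets under a known distribution. Taga, Oymak and Shekhar [6] and Clerico et al. [7] treat betting with a deadline as a control problem for independent, identically distributed data.

**Related work on universal strategies.** Cover's portfolio [8] is within $O(\log N)$ of the best constant bet in log wealth, so it attains the rate $g_\Pi$ without knowing $\Pi$. Saha and Ramdas [9] obtain logarithmic regret against the best fixed bet in a robust testing problem. Bilodeau, Negrea and Roy [10] study adaptation to an unknown convex constraint on nature, with regret measured against the best expert. Their model of nature is the closest to ours. These comparators are constant, whereas our benchmark changes its bet with its wealth, in a way that depends on the shape of $\Pi$.

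**Related work on nonlinear expectation.** We compare a discrete game with a nonlinear parabolic equation, as in Peng's central limit theorem [11] and the rates of Krylov [12] and Song [13]. Song also exploits the extra regularity available in one dimension. Our gradient estimate is Kruzhkov's doubling argument, in the form developed by Andrews and Clutterbuck [14]. The balance between approximation error and covering number, and the use of a hypercube of hidden signs, are standard in minimax theory [15, 16].

**Contribution**

- One strategy is optimal for all regular sets and all utilities, up to $O(N^{1/6}\log^3N)$ in log wealth and a polynomially small error (Theorem 1). In case (F) this gives a stochastic dominance property (Theorem 2).
- The exponent $1/6$ cannot be lowered uniformly over regular sets (Theorem 3).
- An example shows that the uninformed strategy can beat the informed robust Kelly strategy by order $\sqrt N$ in a worst-case quantile (Theorem 4).

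## 2 A universal strategy for regular uncertainty sets

**Theorem 1.** *There is a strategy $\hat\Lambda$, depending only on $(\mathcal R,B)$, whose wealth $\hat S_N$ has the following property. For every $\delta\in(0,1/2]$ and $A\ge1$ there are $C$ and $N_0$ such that, for all $N\ge N_0$, all $\delta$-regular sets $\Pi$ and all utilities $u$,*
$$\mathcal E_\Pi\,u(\log\hat S_N+R_N)\ \ge\ \sup_\Lambda\mathcal E_\Pi\,u(\log S^\Lambda_N)-N^{-A},\qquad R_N=CN^{1/6}\log^3N .$$

The full proof is in section 6. Its outline explains the exponent. Up to small errors, the informed game depends on $\Pi$ only through a concave function of one scalar $\theta$, which is the local attitude to risk. Over most of the horizon $|\theta|$ is about $N^{-1/2}$ or smaller. Replacing the concave function by $k$ chords costs about $|\theta|/k^2$ per round, hence $\sqrt N/k^2$ in total. Mixing over all choices of chords and bets costs about $k$. The two costs agree at $k=N^{1/6}$.

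The theorem can also be stated without utilities. Whatever nature does to $\hat\Lambda$, it could do almost the same to any competitor, at all wealth levels at once.

**Theorem 2.** *Let $\Pi$ satisfy (F), and let $N\ge N_0$. For every strategy $\Lambda$ and every $P\in\mathcal P(\Pi)$ there is $P'\in\mathcal P(\Pi)$ such that*
$$P(\log\hat S_N+R_N\ge x)\ \ge\ P'(\log S_N^\Lambda\ge x)-N^{-A}\qquad\text{for all }x\in\mathbb R .$$

## 3 Optimality of the exponent

Consider four outcomes $(\xi,\chi)\in\{(1,0),(-1,0),(0,1),(0,-1)\}$ and three bets, with return vector
$$r=\big(e^{1/2+\xi}(1+\chi),\ e^{1/2+\xi}(1-\chi),\ 1\big).$$
Let $B$ be the whole simplex. We use the coordinates $\mu=\mathbf E\xi$, $v=\mathbf E\xi^2$ and $s=\mathbf E\chi$, so that
$$\pi=\tfrac12(v+\mu,\ v-\mu,\ 1-v+s,\ 1-v-s).$$
Every nonempty closed convex subset of
$$Q=\{1/4\le v\le3/4,\ |\mu|\le1/8,\ |s|\le1/8\}$$
satisfies (F) with $\delta=1/16$. By "the bet $\beta$" we mean $b=((1+\beta)/2,(1-\beta)/2,0)$. Its log return is $1/2+\xi+\log(1+\beta\chi)$.

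**Theorem 3.** *In this market there is $c>0$ with the following property. For every large $N$ there are a target $x_N$ and a finite family of nonempty closed convex subsets of $Q$ such that every strategy $\Lambda$ satisfies*
$$\underline P_\Pi\big(\log S^\Lambda_N\ge x_N-cN^{1/6}\big)\ \le\ \sup_{\Lambda'}\underline P_\Pi\big(\log S_N^{\Lambda'}\ge x_N\big)-cN^{-1/3}$$
*for some $\Pi$ in the family.*

Here $\Lambda$ may depend on $N$, the target and the family, so the loss is caused by ignorance of $\Pi$ alone. In particular, Theorem 1 is false with any $R_N=o(N^{1/6})$.

The proof, in section 7, hides about $N^{1/6}$ signs in the boundary of $\Pi$. Each sign matters for about $N^{5/6}$ rounds and creates a bias of order $N^{-5/12}$. This is worth a constant in log wealth to a gambler who knows the sign, but it is too weak to be learned in time.

## 4 Example

In the same market, take the segment
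$$\Pi^\circ=\{\mu=0,\ v=1/2+s,\ |s|\le1/8\}.$$
The robust Kelly bet is $\beta=0$. Let $S_N^\star$ be its wealth, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *The strategy of Theorem 1 and the robust Kelly strategy satisfy*
$$\liminf_{N}\ \underline P_{\Pi^\circ}\big(\log\hat S_N\ge N/2-\sqrt N\big)\ge\Phi(\sqrt2)>0.92,$$
$$\limsup_{N}\ \underline P_{\Pi^\circ}\big(\log S^\star_N\ge N/2-1.1\sqrt N\big)\le\Phi\big(1.1\sqrt{8/5}\big)<0.92 .$$

So for large $N$, the wealth that $\hat\Lambda$ guarantees with 92% confidence is larger by a factor of at least $\exp(\sqrt N/10)$. Nature can raise the variance only by biasing $\chi$, and a small bet on $\chi$ makes it pay for doing so. The robust Kelly strategy never places that bet.

## 5 Discussion about the value of the uncertainty set

**Choosing the set.** For regular sets, no procedure for selecting or tuning $\Pi$ can improve on $\hat\Lambda$ by more than the errors in Theorem 1, even if it finds the true set. By Theorem 3, knowledge of the set can still be worth more than any polynomial factor in wealth.

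**Limitations.** The strategy $\hat\Lambda$ is a large mixture, and we make no claim of computational efficiency. The constants depend on the market, $\delta$ and $A$. The two bounds differ by a factor $\log^3N$. The lower bound is a minimax statement, and a particular set may be easier. We do not know the exponent without regularity.

## 6 Supplementary Material: Proof of theorems in section 2

Fix $\delta$ and $A$, and let $N$ be large. Positive constants $c,C,\lambda,\theta_0$ depend only on $(\mathcal R,B,\delta,A)$, and $c,C$ may change from line to line. Put
$$L=\log N,\quad k=\lceil N^{1/6}\rceil,\quad \zeta=N^{-A-1},\quad\eta=N^{-A-4},\quad\alpha(\tau)=\frac{L^2}{\tau+L^4}.$$
A *Hamiltonian* is a smooth function $H:\mathbb R\to\mathbb R$ with $H(0)=0$ and $\lambda\le H'\le1/\lambda$.

We use two classical facts. The first is the maximum principle for bounded subsolutions of linear parabolic equations with bounded coefficients. The second concerns
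$$\theta_t=\big(H(\theta)_x+\theta H(\theta)\big)_x. \tag{1}$$
If the initial function and all its derivatives are bounded, then (1) has a smooth solution that is bounded, with its derivatives, on every strip $[0,T]\times\mathbb R$. This is [17, Ch. V, Theorem 8.1] together with Schauder estimates.

### A smooth value function

**Lemma 1.** *Let $f$ be smooth and bounded, with bounded first derivatives, on $[0,T]\times\mathbb R$. Suppose*
$$f_t=a_2f_{xx}+a_1f_x+\Gamma(f_x),$$
*where $\lambda\le a_2\le1/\lambda$, $|a_1|\le\bar a$ and $\Gamma$ is locally Lipschitz. Then*
$$|f_x(T,\cdot)|\le C(T^{-1/2}+\bar a)\operatorname{osc}f(0,\cdot).$$

*Proof.* Let $\varphi(t,z)$ be the probability that a Brownian motion with drift $2\bar a$ and variance rate $4\lambda$, started at $z>0$, stays positive until time $t$. Then
$$\varphi_t=2\lambda\varphi_{zz}+2\bar a\varphi_z.$$
Since $\varphi_t\le0\le\varphi_z$, we have $\varphi_{zz}\le0$. The first-passage formula gives $\varphi_z(t,0)\le(2\pi\lambda t)^{-1/2}+\bar a/\lambda$.

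Let $m=\operatorname{osc}f(0,\cdot)$, and put $w=f(t,x)-f(t,y)-m\varphi(t,x-y)$ on $x>y$. The difference of the two $\Gamma$ terms is $a_0(w_x+w_y)$ with $a_0$ bounded. Hence
$$\begin{aligned}&w_t-a_2(x)w_{xx}-a_2(y)w_{yy}-a_1(x)w_x-a_1(y)w_y-a_0(w_x+w_y)\\&\qquad=m\big[(a_2(x)+a_2(y))\varphi_{zz}+(a_1(x)-a_1(y))\varphi_z-\varphi_t\big]\le0 .\end{aligned}$$
Also $w=0$ on $x=y$, and $\limsup_{t\downarrow0}\sup w\le0$. So $w\le0$. Divide by $x-y$ and let $y\uparrow x$. □

**Lemma 2.** *For every Hamiltonian $H$ and utility $u$ there is a smooth function $V=V^{H,u}$ on $[0,\infty)\times\mathbb R$, with $V_x>0$, that solves*
$$V_\tau=V_xH(\theta),\qquad\theta=V_{xx}/V_x. \tag{2}$$
*It satisfies $0\le V-\eta x\le1$, and*
$$\theta^2+|\theta_x|\le C\alpha(\tau), \tag{3}$$
$$u(x-CL^3)-\zeta/2\le V(0,x)-\eta x\le u(x+CL^3)+\zeta/2. \tag{4}$$
*Write $V,V_x,\theta,\alpha$ for the values at $(\tau,x)$. For $y$ and $\tau'\ge0$ in any fixed bounded range,*
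$$|V(\tau,x+y)-V-V_x(y+\theta y^2/2)|\le C\alpha V_xy^2, \tag{5}$$
$$|V(\tau+\tau',x)-V-\tau'V_xH(\theta)|\le C\alpha V_x\tau', \tag{6}$$
$$V_x/2\le V_x(\tau+\tau',x+y)\le2V_x. \tag{7}$$

The constants do not depend on $u$ or on higher derivatives of $H$. Since the errors in (5) and (6) are proportional to $V_x$, they can be paid for in log wealth. The term $\eta x$ is harmless, because $|\eta x|\le\zeta/2$ for $|x|\le N^2$.

*Proof.* Let $U_0$ be $\eta x$ plus the convolution of $u$ with a fixed smooth probability density supported in $[-1,1]$. Then $\eta\le U_0'\le C$. Solve (1) from $U_0''/U_0'$, and define
$$q=\log U_0'+\int_0^t\big(H(\theta)_x+\theta H(\theta)\big)\,dt',\qquad U=U_0+\int_0^te^qH(\theta)\,dt'.$$
Differentiation gives $q_x=\theta$ and $U_x=e^q$, so $U$ solves (2). This equation can be written $U_t=(H(\theta)/\theta)U_{xx}$, with coefficient in $[\lambda,1/\lambda]$. The maximum principle gives $0\le U-\eta x\le1$.

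We have $q_t=H'(\theta)q_{xx}+q_xH(q_x)$ and $\operatorname{osc}q(0,\cdot)\le CL$. Lemma 1 gives $|\theta|\le CL/\sqrt t$. Next, $f=H(\theta)$ solves
$$f_t=H'(\theta)f_{xx}+\big(\theta H'(\theta)+H(\theta)\big)f_x .$$
Lemma 1 on $[t/2,t]$ gives $|f_x|\le CL^2/t$, and so $|\theta_x|\le CL^2/t$.

Set $V(\tau,x)=U(\tau+L^4,x)$. This proves (3). Since $|U_t|\le CLt^{-1/2}U_x$, the value $U(L^4,x)$ lies between $U_0(x-CL^3)$ and $U_0(x+CL^3)$. This proves (4).

By (3), $q_x=O(1/L)$, while $q_{xx}$ and $q_t$ are $O(\alpha)$. This gives (7). Taylor's formula with $V_{xxx}=(\theta^2+\theta_x)V_x$ gives (5). Finally, $\theta(x)=q(x+1)-q(x)+O(\alpha)$. So both $q$ and $\theta$ change by $O(\alpha)$ in bounded time, and integrating (2) gives (6). □

### A short list of models

A *plan* consists of numbers $g,\sigma\in[0,C]$, a Hamiltonian $H$, and a continuous map $b(\cdot):[-\theta_0,\theta_0]\to B$. Writing $Y_b=\log(r^Tb)-g$, we require $|Y_{b(\theta)}|\le\sigma$ on $\mathcal R$. Put
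$$\operatorname{err}(\theta)=C\big(\sigma^2\theta^2+\sigma^2|\theta|/k^2+1/N\big).$$
The plan *fits* $\Pi$ if the following hold for all $|\theta|\le\theta_0$.

- **(i)** For $Y=Y_{b(\theta)}$ and all $\pi\in\Pi$, we have $\mathbf E_\pi[Y+\theta Y^2/2]\ge\sigma^2H(\theta)-\operatorname{err}(\theta)$.
- **(ii)** For each $b\in B$ there are $\pi\in\Pi$ and a function $Y\ge Y_b$, with $|Y|\le C$, such that $\mathbf E_\pi[Y+\theta Y^2/2]\le\sigma^2H(\theta)+\operatorname{err}(\theta)$.

**Lemma 3.** *There is a list of at most $\exp(CkL^2)$ plans such that every $\delta$-regular set is fitted by one of them.*

*Proof.* Fix a $\delta$-regular $\Pi$ and let $g=g_\Pi$.

*Step 1: localization.* We find $\sigma\in[0,C]$ and a compact convex set $B_0\subset B$, containing a robust Kelly bet, such that
$$|Y_b|\le\sigma,\qquad\mathbf E_\pi Y_b^2\ge c\sigma^2\qquad(b\in B_0,\ \pi\in\Pi). \tag{8}$$
In addition, for each $b\notin B_0$ there will be $\pi\in\Pi$ and $Y\ge Y_b$, with $|Y|\le C$, such that
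$$\mathbf E_\pi Y\le-c(\sigma^2+\mathbf E_\pi Y^2). \tag{9}$$

In case (G), take $\sigma=2\log(1/\delta)$, $B_0=\{G_\Pi\ge g-\delta\}$ and $Y=Y_b$.

In case (F), a Kelly bet $b_\pi$ for $\pi\in\Pi$ satisfies the first-order condition $\mathbf E_\pi[r^Tb/r^Tb_\pi]\le1$ for all $b\in B$. Taking $b$ to be cash gives $r^Tb_\pi\ge\delta$. Apply the minimax theorem on the bets whose payoffs are all at least $\delta$. This yields a saddle point $(b^\star,\pi^\star)$, which is also a saddle point on $B\times\Pi$.

Write $Y^\star=Y_{b^\star}$ and $\nu=\|Y^\star\|_\infty\le C$. Take
$$\sigma=3\nu/2,\qquad B_0=\{b\in B:\|Y_b-Y^\star\|_\infty\le\nu/2\}.$$
This set is defined by linear inequalities in $b$, and (8) holds with $c=\delta/9$.

For $b\notin B_0$ let $D=Y_b-Y^\star$ and $\tilde D=\max(D,-2-\nu)$. Pointwise, $\tilde D\le e^D-1-c\tilde D^2$. Since $\mathbf E_{\pi^\star}e^D\le1$, we get $\mathbf E_{\pi^\star}\tilde D\le-c\,\mathbf E_{\pi^\star}\tilde D^2$. Also $\mathbf E_{\pi^\star}\tilde D^2\ge\delta\nu^2/4$ and $\mathbf E_{\pi^\star}Y^\star=0$. So (9) holds with $\pi=\pi^\star$ and $Y=Y^\star+\tilde D$.

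*Step 2: a concave function.* For $y=\log w-g$ with $|y|\le\sigma$, put
$$J(w,\theta)=y+\theta y^2/2-\sigma^2\theta^2.$$
Its second derivatives are
$$J_{ww}=-(1+\theta y-\theta)/w^2,\qquad J_{w\theta}=y/w,\qquad J_{\theta\theta}=-2\sigma^2.$$
For small $\theta_0$ and $|\theta|\le\theta_0$ we have $1+\theta y-\theta\ge1/2$, so $J$ is jointly concave. Therefore
$$K(\theta)=\max_{b\in B_0}\inf_{\pi\in\Pi}\mathbf E_\pi J(r^Tb,\theta)$$
is concave, and $K(0)=0$. By (8), after decreasing $\theta_0$, its slopes lie in $[c\sigma^2,\sigma^2]$.

Property (ii) holds with $K$ in place of $\sigma^2H$. For $b\in B_0$ this follows from the definition of $K$. For $b\notin B_0$ and small $\theta_0$, (9) gives $\mathbf E_\pi[Y+\theta Y^2/2]\le-c\sigma^2\le K(\theta)$.

*Step 3: chords.* Cut $[-\theta_0,\theta_0]$ at the points $\pm2^{-j}\theta_0$, $0\le j\le\lceil\log_2N\rceil$. Divide each noncentral interval $I$ into at most $3k$ pieces of length at most $|I|/k$, inside each of which the slope of $K$ varies by at most $\sigma^2/k$. Then replace each cut point by its neighbors in the grid $(\theta_0/N)\mathbb Z$, keeping points that are already on the grid.

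This gives $O(kL)$ knots. Each interval between knots either lies in one of the noncentral pieces or has length $O(1/N)$. So the linear interpolant $\hat K$ satisfies
$$0\le K(\theta)-\hat K(\theta)\le\sigma^2|\theta|/k^2+C/N .$$
Choose a maximizing bet at each knot, and let $b(\theta)$ be the linear interpolant of these bets. Joint concavity gives $\mathbf E_\pi J(r^Tb(\theta),\theta)\ge\hat K(\theta)$ for all $\pi\in\Pi$. This is (i), with $K$ in place of $\sigma^2H$.

If $\sigma>0$, extend $K/\sigma^2$ affinely to $\mathbb R$, mollify it at scale $1/N$, and subtract its value at zero. The result is a Hamiltonian with $\sigma^2H=K+O(1/N)$ on $[-\theta_0,\theta_0]$. If $\sigma=0$, take $H(\theta)=\theta$. We now have a plan that fits $\Pi$.

*Step 4: counting.* The *signature* of $\Pi$ records the knots exactly. It also records $g$, $\sigma$, and the values and bets at the knots, all rounded to multiples of $1/N$. There are at most $\exp(CkL^2)$ signatures. For each signature that occurs, keep the plan of one set that has it.

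For two sets with the same signature, $g$, $\sigma$, $\hat K$ and $b(\cdot)$ differ by $O(1/N)$. So do the functions $Y_{b(\theta)}$, because these bets have payoffs bounded away from zero. Hence the plan of one set fits the other, after enlarging the constants. In (ii) we shift $Y$ by the difference between the two values of $g$. □

### Playing a plan

Fix a plan. Write $V_j(x)=V^{H,u}(j\sigma^2,x)$ and $\rho=C_1LN^{1/6}$, where $C_1$ is a large constant. For a strategy played for $m\le N$ rounds, let $X=\log S_m-mg$.

**Lemma 4.** *(a) For $|z|\le N$ there is a strategy, depending only on the plan and $(u,m,z)$, such that*
$$\mathcal E_\Pi\,u(z+X+\rho)\ge V_m(z)-\zeta$$
*for every $\Pi$ for which (i) holds. This strategy has $|X|\le Cm$.*

*(b) If $\Pi$ is $\delta$-regular and (ii) holds, then every strategy satisfies $\mathcal E_\Pi\,u(X)\le V_m(\rho)+\zeta$.*

*Proof.* Put $\alpha_j=\alpha(j\sigma^2)$ and
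$$d_j=C\big(\sigma^2\alpha_j+\sigma^2\sqrt{\alpha_j}/k^2+1/N\big),$$
with $C$ large. Then $d_j\le1$. Comparison with integrals gives
$$\sum_{j<N}d_j\le CL^3+CL\sqrt N/k^2\le\rho/2 .$$

(a) Keep a position $Z$, initially $z$. With $j+1$ rounds left, set $x=Z+d_j$ and $\theta=\theta(j\sigma^2,x)$. By (3), $|\theta|\le\theta_0/2$. Bet $b(\theta)$ and move to $Z'=x+Y_{b(\theta)}$. Conditionally on the past, (5), (i), (6) and (7) give
$$\mathbf E\,V_j(Z')\ \ge\ V_{j+1}(x)-V_j'(x)\big(\operatorname{err}(\theta)+C\sigma^2\alpha_j\big)\ \ge\ V_{j+1}(x-d_j)=V_{j+1}(Z).$$
The final position is $z+X+\sum_{j<m}d_j$. Iterate and apply (4).

(b) Nature keeps a position $Z$, initially $\rho$. With $j+1$ rounds left it sets $x=Z-d_j$. It applies (ii) to the gambler's next bet, at the parameter $\theta'=\theta(j\sigma^2,x)+2C\alpha_j$, where $C$ is the constant in (5). It plays the resulting $\pi$ and moves to $Z'=x+Y$. Then
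$$\mathbf E\,V_j(Z')\le V_j(x)+V_j'(x)\,\mathbf E[Y+\theta'Y^2/2]\le V_{j+1}(x+d_j)=V_{j+1}(Z).$$
The final position is $O(N)$ and at least $X+\rho/2$. Iterate and apply (4).

Measurability is automatic in case (F). In case (G) we may take $Y=Y_b$, since $y+\theta y^2/2$ increases on the relevant range. The expression in (ii) is then Lipschitz in $(b,\theta)$, uniformly in $\pi$. So nature can choose from a finite subset of $\Pi$, at a further error of $1/N$. □

### Removing the dependence on the utility

Divide the $N$ rounds into $O(L)$ stages. A stage that begins with $m$ rounds left ends with $m'=\lfloor m/2\rfloor$ rounds left.

**Lemma 5.** *For each stage there is a single strategy with the following property. Let a plan from Lemma 3 fit $\Pi$, let $u$ be any utility, and let $X$ be the log growth during the stage minus $(m-m')g$. Then $|X|\le Cm$, and for all $|z|\le N^2/2$,*
$$\mathcal E_\Pi\,V_{m'}(z+X+4\rho+CkL^2)\ge V_m(z)-7\zeta .$$

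*Proof.* Put $\ell=(m'\sigma^2+L^4)^{1/2}$ and $w=\lceil C_2L\rceil\ell$, with $C_2$ large. Let $f(x)=V_{m'}(z+x)$.

*Approximation.* By (3), $|f''|\le(CL/\ell)f'$. Let $\hat f$ be the linear interpolant of $f$ on $[-w,w]$ with mesh $\ell/k$. Across three adjacent mesh intervals, $f'$ varies by a factor of at most two. Hence
$$f(x-\rho_1)\le\hat f(x)\le f(x+\rho_1),\qquad\rho_1=CL\ell/k^2\le\min(\rho,\ell/k).$$
Clip the node values to $[0,1]$, round them down to multiples of $\zeta$, and interpolate again. Extend the result by zero to the left of the window and by its last value to the right. This defines a utility $\tilde u$ with
$$\tilde u(x+\rho)\ge f(x)-2\zeta\quad(|x|\le w/2),\qquad\tilde u(x)\le f(x+\rho)+2\zeta\quad(|x|\le N^2/4). \tag{10}$$
For a given plan and stage there are $O(kL)$ nodes. So at most $\exp(CkL^2)$ functions $\tilde u$ occur as $u$ and $z$ vary.

*Comparison.* Let $\tilde V=V^{H,\tilde u}$ and
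$$D(\tau,x)=V(m'\sigma^2+\tau,z+x)-\tilde V(\tau,x+2\rho).$$
Then $D\le2$. By (4) and (10), $D(0,x)\le3\zeta$ for $|x|\le w/2$.

Subtract the two copies of (2), and integrate the gradient of $(p,p')\mapsto pH(p'/p)$ along a segment. This gives $D_\tau=a_2D_{xx}+a_1D_x$. Here $a_2$ is an average of $H'(\theta)$ and $a_1$ is an average of $H(\theta)-\theta H'(\theta)$, over values of $\theta$ between those of the two solutions. Hence $\lambda\le a_2\le1/\lambda$ and $|a_1|\le\bar a(\tau):=C\sqrt{\alpha(\tau)}$.

The function
$$3\zeta+4\cosh(x/\ell)\exp\Big(-\frac w{2\ell}+\frac\tau{\lambda\ell^2}+\frac1\ell\int_0^\tau\bar a\Big)$$
is a supersolution, and it dominates $D$ on the parabolic boundary of $|x|\le w/2$. At $\tau=(m-m')\sigma^2\le\ell^2$ the exponent is at most $-C_2L/2+CL$. For large $C_2$ we conclude that
$$\tilde V_{m-m'}(2\rho)\ge V_m(z)-4\zeta.$$

Apply Lemma 4(a) to $\tilde u$, for $m-m'$ rounds, from position $2\rho$. By (10), the resulting strategy satisfies
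$$\mathcal E_\Pi V_{m'}(z+X+4\rho)\ge V_m(z)-7\zeta .$$

*Mixture.* This strategy depends only on the stage, the plan and $\tilde u$. There are at most $\exp(CkL^2)$ such strategies for the stage. On every path, their uniform mixture loses at most $CkL^2$ in log wealth to each of them. □

**Proof of Theorem 1.** First fix $(N,\delta,A)$, and play the strategies of Lemma 5 in succession. Let $S_N$ be the resulting wealth.

Given $\Pi$ and $u$, choose a listed plan that fits $\Pi$, and let $V$ be the function of Lemma 2 for the utility $u(\cdot+Ng)$. Apply Lemma 5 conditionally at each stage, starting from $z=\rho$. All positions are $O(N)$, so the lemma applies throughout. We obtain
$$\mathcal E_\Pi V_0\big(\log S_N-Ng+CL(\rho+kL^2)\big)\ge V_N(\rho)-CL\zeta .$$
Use (4) on the left and Lemma 4(b) on the right. This gives
$$\mathcal E_\Pi\,u(\log S_N+CN^{1/6}L^3)\ge\sup_\Lambda\mathcal E_\Pi\,u(\log S_N^\Lambda)-N^{-A}.$$

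Finally, let $\hat\Lambda$ mix these strategies over integers $N$, $A$ and $j=1/\delta$, with weights proportional to $(NAj)^{-2}$. Each component holds cash after its horizon. It holds cash throughout if $N$ is too small or its list of plans is empty. The mixture costs a further $2\log N+C$. Regularity is preserved when $\delta$ decreases, so all $\delta$ and $A$ are covered. □

**Proof of Theorem 2.** The laws of the first $N$ returns under $\mathcal P(\Pi)$ form a compact convex set. Let $x_1,\dots,x_I$ be the finite values of $\log S_N^\Lambda$. It suffices to prove the claim at these points. For a probability vector $p$, apply Theorem 1 to $u=\sum_ip_i\mathbf 1_{[x_i,\infty)}$. This gives
$$\min_{P'}\sum_ip_i\big[P'(\log S^\Lambda_N\ge x_i)-P(\log\hat S_N+R_N\ge x_i)\big]\le N^{-A}.$$
By the minimax theorem, one $P'$ works for all $p$. □

## 7 Supplementary Material: Proof of theorems in sections 3 and 4

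We first record the Kelly bet in the four-outcome market. For $\pi\in Q$, let $\hat b$ be the bet $\beta=s/(1-v)$. Direct calculation gives $\mathbf E_\pi[r_i/r^T\hat b]=1$ for $i=1,2$. For cash,
$$\mathbf E_\pi[1/r^T\hat b]=e^{-1/2}(1-v+v\cosh1-\mu\sinh1)<1.$$
Therefore
$$\mathbf E_\pi[r^Tb/r^T\hat b]\le1\qquad\text{for all }b\in B. \tag{11}$$

**Proof of Theorem 3.** The conclusion becomes weaker as $c$ decreases. So it suffices to show that every sequence $N\to\infty$ has a subsequence on which it holds with some $c>0$.

*Step 1: a region where the attitude to risk varies.* Fix a smooth concave function $h$ with $h(0)=0$ and $1/8\le h'\le3/8$. Require $h''<0$ on $[-1,1]$ and $h''=0$ outside $[-2,2]$. Apply Lemma 2 with
$$A=1,\qquad u=\mathbf 1_{[0,\infty)},\qquad H(\theta)=N^{-1/2}h(\sqrt N\theta).$$
The rescaled function $W^N(t,x)=V(Nt,\sqrt Nx)$ solves an equation that does not depend on $N$:
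$$W_t=W_x\,h(W_{xx}/W_x)=\min_{|a|\le2}\big\{(h(a)-ah'(a))W_x+h'(a)W_{xx}\big\}.$$

This is a uniformly parabolic Bellman equation with bounded constant coefficients. The Evans–Krylov theorem [18] bounds the interior Hölder norms of $W_t,W_x,W_{xx}$ in terms of the local supremum of $|W|$. Where $W_x$ is bounded away from zero the equation is smooth, and Schauder estimates bound all higher derivatives.

Along a subsequence, $W^N$ therefore converges locally on $t>0$, with two space derivatives, to a function $W$ with values in $[0,1]$. The function $p=W_x(1,\cdot)$ is nonnegative, integrable and Lipschitz, so it vanishes at infinity.

It is not identically zero. Indeed, $W^N-\eta\sqrt Nx$ solves $f_t=a_2f_{xx}$ with $1/8\le a_2\le3/8$. So (4) and the maximum principle give $1-e^{1-x}\le W(1,x)\le e^{1+x}$.

Near the largest maximizer of $p$, the function $p'/p$ is smooth. It vanishes at that point, and it does not vanish identically on any right neighborhood. Hence there is a nearby point $x_*$ with $p>0$, $|p'/p|<1/2$ and $(p'/p)'\ne0$.

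Write $a^N=W^N_{xx}/W^N_x$. For some small $c_0>0$ and all large $N$ in the subsequence,
$$c\le W^N_x\le C,\qquad|a^N|\le1/2,\qquad|a^N_x|\ge c,\qquad\|a^N\|_{C^2}\le C \tag{12}$$
on $[1-2c_0,1]\times[x_*-2c_0,x_*+2c_0]$. Put $z_*=\sqrt Nx_*$.

*Step 2: the family.* We will choose $\kappa$ small, then $M$ large, then $\varepsilon$ small, and finally $N$ large. The constants $c,C$ below do not depend on these choices. Put
$$\gamma^2=\varepsilon N^{-5/6},\qquad\Delta=N\gamma^2=\varepsilon N^{1/6}.$$
Divide $[-1/2,1/2]$ into $k$ equal cells. The *core* of a cell consists of its points at distance at least $\kappa/k$ from its ends. For $\omega\in\{\pm1\}^k$, let $\beta_\omega$ equal $\gamma\omega_i$ on cell $i$ and zero outside the cells. Define
$$\Pi_\omega=\big\{\pi\in Q:\ \mu+\theta v/2+\beta_\omega(\sqrt N\theta)\,s\ge H(\theta)\ \text{ for all }\theta\in\mathbb R\big\}.$$
This set is closed and convex.

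Let $\mu(a)=N^{-1/2}(h(a)-ah'(a))$ and $v(a)=2h'(a)$. For $\theta=a'/\sqrt N$,
$$\mu(a)+\theta v(a)/2-H(\theta)=N^{-1/2}\big[h(a)+h'(a)(a'-a)-h(a')\big]\ge0, \tag{13}$$
with equality at $a'=a$. So the *plain point* $(\mu(a),v(a),0)$ lies in every $\Pi_\omega$.

If $a$ is in the core of cell $i$, then $\Pi_\omega$ also contains the *biased point*
$$\big(\mu(a)-M\gamma^2,\ v(a),\ M\gamma\omega_i\big).$$
Indeed, for $a'$ in cell $i$ the two changes cancel in the constraint. For any other $a'$ they cost at most $2M\gamma^2$, while (13) is at least $c\kappa^2N^{-5/6}$. This suffices when $\varepsilon$ is small.

*Step 3: the informed gambler.* Knowing $\omega$, use the feedback rule of Lemma 4(a), with unit time steps, initial position $z_*$ and bet $\beta=\beta_\omega(\sqrt N\theta)$. For $Y=\xi+\log(1+\beta\chi)$ we have
$$\mathbf EY\ge\mu+\beta s-\gamma^2,\qquad|\mathbf EY^2-v|\le2\gamma^2.$$
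Hence $\mathbf E[Y+\theta Y^2/2]\ge H(\theta)-2\gamma^2$ throughout $\Pi_\omega$.

The proof of Lemma 4(a) now applies with $d_j=C\alpha(j)+4\gamma^2$. These numbers sum to at most $CL^3+4\Delta$. For the target $x_N=N/2-z_*-5\Delta$, (4) gives
$$\sup_{\Lambda'}\underline P_{\Pi_\omega}(\log S_N^{\Lambda'}\ge x_N)\ge V(N,z_*)-\zeta\qquad\text{for all }\omega. \tag{14}$$

*Step 4: nature.* Draw $\omega$ uniformly at random. Let $\mathcal F_t$ be generated by the first $t$ outcomes. We define an $\mathcal F_t$-measurable position $Z_t$, starting from $Z_0=z_*+7\Delta$. For $t<N$ and $j=N-t-1$, put
$$y_t=Z_t-C\alpha(j),\qquad a_t=a^N(j/N,\,y_t/\sqrt N).$$
Let $T$ be the first $t$ at which $j/N<1-c_0$ or $|y_t/\sqrt N-x_*|>c_0$. Call $t$ *active* if $t<T$ and $a_t$ lies in a core. In round $t+1$, nature plays the biased point at $a_t$ if $t$ is active, and the plain point otherwise.

Call the point played $(\mu_t,v_t,s_t)$. Its first two coordinates are $\mathcal F_t$-measurable. Define
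$$\hat s_t=\mathbf E[s_t\mid\mathcal F_t],\qquad Y_{t+1}=\xi_{t+1}+\log\Big(1+\frac{\hat s_t\,\chi_{t+1}}{1-v_t}\Big),\qquad Z_{t+1}=y_t+Y_{t+1}.$$
Given $\omega$, the law of the outcomes lies in $\mathcal P(\Pi_\omega)$. Given only $\mathcal F_t$, the next outcome has coordinates $(\mu_t,v_t,\hat s_t)$. Thus
$$\mathbf E[Y_{t+1}\mid\mathcal F_t]=\mu_t+O(\hat s_t^2),\qquad\mathbf E[Y_{t+1}^2\mid\mathcal F_t]=v_t+O(\hat s_t^2).$$
By (5)–(7) and the equality case of (13),
$$\mathbf E[V(j,Z_{t+1})\mid\mathcal F_t]\le V(j+1,Z_t)+V_x(j,y_t)\big(C\hat s_t^2-M\gamma^2\mathbf 1_{\{t\text{ active}\}}\big).$$
At inactive times $\hat s_t=0$. At active times, (12) gives $c\le\sqrt NV_x\le C$. Let $n_i$ count the active times with $a_t$ in cell $i$. Sum over $t$, and use (12) once more to compare $V(N,Z_0)$ with $V(N,z_*)$. This gives
$$\mathbf E\,V(0,Z_N)\le V(N,z_*)+\frac1{\sqrt N}\Big(C\Delta-cM\gamma^2\sum_i\mathbf En_i+C\sum_t\mathbf E\hat s_t^2\Big). \tag{15}$$

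*Step 5: occupation of the cells.* Before $T$, the increments of $y_t$ are bounded and have conditional mean $O(N^{-1/2})$. Kolmogorov's maximal inequality gives $\mathbf ET\ge cN$.

By (12), for $t<T$ we have $a_{t+1}-a_t=a^N_xY_{t+1}/\sqrt N+O(1/N)$. These increments are $O(N^{-1/2})$. Their conditional mean is $O(1/N)$, and their conditional second moment is at least $c/N$.

Let $I$ be an interval with $N^{-1/3}\le|I|\le1$. Let $\psi''$ be the indicator of the concentric interval three times as long, with $0\le\psi'\le3|I|$. For $t<T$,
$$\mathbf E[\psi(a_{t+1})-\psi(a_t)\mid\mathcal F_t]\ge\frac cN\mathbf 1_{\{a_t\in I\}}-\frac{C|I|}N .$$
Sum this from any time up to $T$. Conditionally on the past, the expected number of remaining visits to $I$ before $T$ is at most $C|I|N$.

Apply this bound to the $2k$ intervals outside the cores. They receive at most $C\kappa N$ expected visits in total, which is less than $\mathbf ET/2$ for small $\kappa$. Then apply it twice to a single cell, to count ordered pairs of visits. We obtain
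$$\sum_i\mathbf En_i\ge cN,\qquad\mathbf En_i^2\le C(N/k)^2. \tag{16}$$

*Step 6: the signs are not learned.* Whether $t$ is active, and in which cell, is determined by $\mathcal F_t$. So the likelihood of the outcomes factors over the signs, and the signs remain independent given $\mathcal F_t$.

The martingale $m_i(t)=\mathbf E[\omega_i\mid\mathcal F_t]$ starts at zero and moves only after active times in cell $i$. By Bayes' rule, each move is at most $CM\gamma$. The Burkholder–Davis–Gundy inequality gives
$$\mathbf E\max_tm_i(t)^4\le CM^4\gamma^4\,\mathbf En_i^2.$$
At an active time in cell $i$ we have $\hat s_t=M\gamma\,m_i(t)$. By Cauchy–Schwarz and (16),
$$\sum_t\mathbf E\hat s_t^2\le M^2\gamma^2\sum_i\mathbf E\big[n_i\max_tm_i(t)^2\big]\le CM^4\gamma^4N^2/k\le CM^4\varepsilon\Delta .$$
The bracket in (15) is therefore at most $(C-cM+CM^4\varepsilon)\Delta$. Choose $M$ and then $\varepsilon$ so that it is at most $-2\Delta$.

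*Step 7: conclusion.* Let $\Lambda$ be any strategy. We use the classical competitive property of the Kelly bet [19]. By (11), applied at $(\mu_t,v_t,\hat s_t)$, the process
$$S^\Lambda_t\exp\Big(-t/2-\sum_{t'\le t}Y_{t'}\Big)$$
is a nonnegative supermartingale. So, outside an event of probability at most $1/N$, we have $\sum_{t\le N}Y_t\ge\log S_N^\Lambda-N/2-L$.

If in addition $\log S_N^\Lambda\ge x_N-\Delta$, then $Z_N\ge\Delta-CL^3$, and (4) gives $V(0,Z_N)\ge1-\zeta$. On every path $V(0,Z_N)\ge-\zeta$. Hence
$$P(\log S^\Lambda_N\ge x_N-\Delta)\le V(N,z_*)-2\Delta/\sqrt N+\zeta+1/N .$$
This bound holds on average over $\omega$, so it holds for some $\omega$. Comparing with (14) proves the theorem along the subsequence, with $c=\varepsilon$. □

**Proof of Theorem 4.** The bet $\beta=0$ has growth rate $1/2$ throughout $\Pi^\circ$. At $s=0$ it is the unique Kelly bet, by (11) and strict concavity. So it is the robust Kelly bet. If nature always plays $s=1/8$, the central limit theorem with variance $5/8$ gives the second claim.

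For the first claim, take $g=1/2$, $\sigma=1$, $H(\theta)=\theta/4$ and the bet $\beta=-\theta/2$. On $\Pi^\circ$ we have $\beta s+\theta v/2=\theta/4$, so this plan satisfies (i). Equation (2) becomes $V_\tau=V_{xx}/4$.

Take $u=\mathbf 1_{[0,\infty)}$ and $z=\sqrt N-\rho-R_N$. By (4) and the heat kernel formula, $V_N(z)\to\Phi(\sqrt2)$. By Lemma 4(a), some strategy reaches $N/2-\sqrt N+R_N$ with worst-case probability at least $\Phi(\sqrt2)-o(1)$. Apply Theorem 1 to the indicator of this target. □
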